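# The accuracy of the minimax Bayes method over Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax Bayes method bounds the minimax mean squared error $R^*$ by the value $B^*$ of a problem in which the constraint holds only on average. For Besov sequence balls in Gaussian white noise of level $\varepsilon$, it is known that $R^*/B^*\to1$. We study the difference $B^*-R^*$ for $0<p\le q<\infty$ and smoothness $\sigma>(1/p-1/2)_+$.

If $p<2$ and $p<q$, the difference is asymptotic to $\varepsilon^2\log\varepsilon^{-1}$ times an explicit positive periodic function. It arises at the resolution levels where the least favorable prior asks for a small, fractional number of spikes. If $2\le p<q$, the difference has exact order $\varepsilon^2$. If $p=q$, it is $O(\varepsilon^2)$.

**Key Words.** Minimax Bayes estimation. Besov balls. Second order minimaxity. Least favorable priors. Sparsity.

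## 1 Introduction

Johnstone (1994) extracted from the work of Pinsker (1980) a general way to evaluate minimax risks. One relaxes the constraint on the signal to a moment constraint on a prior, reduces the relaxed problem to univariate ones, and shows that little has been lost. For Besov balls of radius $C$ with $p\le q$, this gives $R^*\sim B^*$ (Donoho and Johnstone, 1998). Both risks have order $n\varepsilon^2$, where $n\asymp(C/\varepsilon)^{2/(2\sigma+1)}$ is the effective dimension. The conclusion is therefore that the relaxation loses $o(n\varepsilon^2)$.

This paper asks how far that conclusion can be sharpened. For $q<\infty$ we first prove a lower bound on $R^*$ that replaces $o(n)$ by $O(\log n)$, and by $O(1)$ when $p\ge2$ or $p=q$. We then show that for $p<q$ these orders cannot be improved, and we find the coefficient of the logarithm. For example, if $\sigma=p=1$ and $q=2$, then
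$$R^*=B^*-\left(\tfrac43+o(1)\right)\varepsilon^2\log(C/\varepsilon).$$

Refinements of Pinsker's theorem for ellipsoids appear in Belitser and Levit (1995) and Allard (2025). There the relaxed problem has an explicit Gaussian solution. For $p\ne2$ the least favorable priors are not known explicitly, and we know of no earlier result for Besov balls beyond $R^*\sim B^*$.

Three other lines of work are close. Zhang (2012) found the effect of rounding in a single $\ell_p$ ball with boundedly many spikes; the function $H$ below comes from there and from Johnstone (2019, Ch. 13). Guo, Weng and Maleki (2022) give two-term expansions of sparse minimax risks. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare separable and permutation invariant oracles to within $O(1)$ when the means are bounded.

## 2 The minimax Bayes problem for Besov balls

We observe $y_{jk}=\theta_{jk}+\varepsilon z_{jk}$ for $j\ge0$ and $0\le k<2^j$, with $z_{jk}$ i.i.d. $N(0,1)$. Fix $0<p\le q<\infty$ and $\sigma>(1/p-1/2)_+$, and put
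$$\beta=\sigma+\tfrac12,\qquad s=\beta-1/p,\qquad Q=q/p,\qquad A=C/\varepsilon .$$
Writing $\theta_j=(\theta_{jk})_k$, let
$$\Theta=\Big\{\theta:\sum_j2^{sjq}\|\theta_j\|_p^q\le C^q\Big\},\qquad R^*=\inf_{\hat\theta}\sup_\Theta E\|\hat\theta-\theta\|^2 .$$
The Bayes risk of a prior $\nu$ is denoted $b(\nu)$. The minimax Bayes risk $B^*\ge R^*$ is the supremum of $b(\nu)$ over priors with $\sum_j2^{sjq}(E_\nu\|\theta_j\|_p^p)^{Q}\le C^q$.

For one observation $y=\xi+z$ with $\xi\sim F$, let $\rho(\tau)=\sup\{b(F):E|\xi|^p\le\tau\}$. We use the following facts (Donoho and Johnstone, 1994; Johnstone, 2019, Ch. 13). The supremum is attained by a symmetric $F$, which is Gaussian if $p=2$. The function $\rho$ is continuous and concave, and increases strictly from $0$ to $1$. As $\tau\to0$,
$$\rho(\tau)\sim\tau(2\log\tau^{-1})^{1-p/2}\quad(p<2),\qquad\rho(\tau)\sim\tau^{2/p}\quad(p\ge2).\tag{1}$$

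The reduction in Johnstone (1994, Section 5.1) gives
$$B^*=\varepsilon^2\max\Big\{\sum_j2^j\rho(\tau_j):\sum_j2^{j\beta q}\tau_j^Q\le A^q\Big\}.\tag{2}$$
The maximum is attained, since by (1) the series converges uniformly over the feasible set. Let $(\tau_j)$ be a maximizer. The program is concave and $\rho$ is strictly increasing. So the constraint is active, and there is a multiplier $\mu=\mu(A)>0$ such that
$$\tau_j\ \text{ maximizes }\ \rho(\tau)-\mu2^{j(\beta q-1)}\tau^Q\quad\text{for every }j.\tag{3}$$

## 3 The size of the gap

For $p<2$ and $Q>1$, define
$$H(u)=\lfloor u\rfloor+(u-\lfloor u\rfloor)^{2/p},\qquad g(k)=\Big(1-\frac1Q\Big)k-\max_{u\ge0}\Big\{H(u)-\frac{k^{1-Q}u^Q}{Q}\Big\}.$$
If $H(u)$ were replaced by $u$, the maximum would be $(1-1/Q)k$, attained only at $u=k$. Now $H(u)\le u$, with equality only at integers. Thus $g$ is continuous and nonnegative on $(0,\infty)$, and vanishes only at integers. Trying $u=\lfloor k\rfloor$ shows that $g(k)=O(k\wedge k^{-1})$. Hence
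$$G(x)=\sum_{j\in\mathbb Z}g(x\zeta^{-j}),\qquad\zeta=2^{sq/(Q-1)},$$
is continuous, positive, and periodic in $\log x$. Finally, set
$$\ell=\frac{2(\beta q-1)}{\beta sq}\log A,\qquad x_A=\Big(\frac{\ell^{1-q/2}}{Q\mu}\Big)^{1/(Q-1)},\qquad k_j=x_A\zeta^{-j}.$$

**Theorem 1** *Let $0<p\le q<\infty$ and $\sigma>(1/p-1/2)_+$ be fixed, and let $A=C/\varepsilon\to\infty$.*

*(i) If $p<2$ and $p<q$, then $B^*-R^*=\varepsilon^2\ell\,\{G(x_A)+o(1)\}$.*

*(ii) If $2\le p<q$, then $B^*-R^*\asymp\varepsilon^2$.*

*(iii) If $p=q$, then $B^*-R^*=O(\varepsilon^2)$.*

**Remarks** 1. When $k_j$ is of order one, the relaxed problem puts on average about $k_j$ spikes of height $\varepsilon\sqrt\ell$ at level $j$. A signal in $\Theta$ must use a whole number of spikes, one of which may be shorter. The resulting loss is $\varepsilon^2\ell g(k_j)$. These levels are far finer than those that determine the leading term of $R^*$.

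2. In case (i), the proof gives a co-ordinatewise rule with maximum risk $R^*+o(\varepsilon^2\ell)$. It is the minimax Bayes rule, replaced by soft thresholding on the levels just described.

3. Take $\sigma=p=1$ and $q=2$. Then $\zeta=2$ and $\ell=\frac83\log A$. The maximum defining $g$ is attained at an integer: by piecewise convexity if $k\ge\frac12$, and because $H(u)\le u^2$ otherwise. So $g(k)=\operatorname{dist}(k,\mathbb Z)^2/2k$. With $\psi(k)=(k-\lfloor k\rfloor)(\lfloor k\rfloor+1-k)$, this is
$$g(k)=\frac{\psi(k)}{2k}-\frac{\psi(2k)}{4k}.$$
The series telescopes to $G\equiv\frac12$, an identity found in Graham, Knuth and Patashnik (1994, Ch. 3). This gives the example in the Introduction. For fixed $p,q$ and large $\sigma$, however, $G$ is not constant, since $G(1)=O(1/\zeta)$ while $G(\frac12)\ge g(\frac12)>0$.

4. The assumption $q<\infty$ matters. For $p<2$ and $q=\infty$, Section 5.7 shows that $(B^*-R^*)/(\varepsilon^2\log A)$ is unbounded. We do not determine the order of the gap in that case, nor prove that the order in (iii) is exact.

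## 4 Nearly least favorable priors on $\Theta$

From now on $\varepsilon=1$. Constants implied by $\lesssim$ and $\asymp$ depend on $\sigma,p,q$, on the order $m$ of any moment involved, and on constants named in hypotheses. Proofs are in Section 5.

1°. *The univariate priors.* We work only from optimality conditions. Let $F$ be a symmetric prior attaining $\rho(\tau)$, and let $\Lambda$ be a supergradient of $\rho$ at $\tau$. Let $d(y)=E(\xi|y)$ have risk function $r(x)$, and put
$$a=\rho(\tau)-\Lambda\tau\ge0,\qquad c=\Lambda|\xi|^p,\qquad\Delta(x)=a+\Lambda|x|^p-r(x).$$
Primed random variables denote a second, conditionally independent draw from the posterior given $y$. For a truncation level $L$, put $\tilde c=c\wedge L$ and $\Gamma=E(|\xi-\xi'||\tilde c-\tilde c'|\mid y)$, and define
$$V_1=E\operatorname{Var}(\tilde c|y),\qquad W_1=\operatorname{Var}E(\tilde c|y),\qquad D_1=E\Gamma^2 .$$

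**Lemma 1** *(a) $\Delta\ge0$, and $\Delta(\xi)=0$ a.s. Moreover $Ec=\Lambda\tau\le\rho(\tau)$ and $Ee^{c/16}\le\sqrt2$.*

*(b) If $\tau\ge\tau_0>0$, then $Ec\asymp\tau^{-2/p}$. If $\tau\ge\tau_0$ or $p\ge2$, then $\|c\|_m\lesssim Ec$ for every $m$. If $p>2$, then $|\xi|\le(4/\Lambda)^{1/(p-2)}$ a.s.*

*(c) If $\rho(\tau)\ge0.99$ and $\tau\le\tau_1$, then $V_1\gtrsim1$ for all large $L$.*

*(d) Let $p<2$ and $\lambda^2=2\log\tau^{-1}$. As $\tau\to0$, uniformly in $L\ge2\lambda^2$,*
$$\Lambda\sim\lambda^{2-p},\qquad V_1\sim\lambda^2\rho(\tau),\qquad W_1=o(V_1),\qquad D_1=O(V_1).$$

2°. *An identity for the gap.* By (3), $\Lambda_j=Q\mu2^{j(\beta q-1)}\tau_j^{Q-1}$ is a supergradient at $\tau_j$. This defines $F_j,d_j,r_j,\Delta_j$. Let $\pi$ make the co-ordinates independent, with law $F_j$ at level $j$, and let $\mathbf d$ be its Bayes rule. Put
$$\Psi_j=\mu2^{sjq}\|\theta_j\|_p^q,\quad S_j=\Lambda_j\|\theta_j\|_p^p,\quad M_j=2^j\Lambda_j\tau_j,\quad B_j=2^j\rho(\tau_j)-M_j/Q .$$
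Then
$$\Theta=\Big\{\sum\Psi_j\le\mu A^q\Big\},\qquad \mu A^q=\sum M_j/Q,\qquad B^*=\mu A^q+\sum B_j.$$

Let $\mathcal E_j=\Psi_j-M_j/Q-(S_j-M_j)$ be the error in linearizing $\Psi_j$. It vanishes if $Q=1$. If $Q>1$, then every $\tau_j$ is positive by (1) and (3). With $Y_j=S_j/M_j-1$ we then have $\Psi_j=M_j(1+Y_j)^Q/Q$, so
$$M_j(Y_j^2\wedge|Y_j|)\lesssim\mathcal E_j\lesssim\bar{\mathcal E}_j:=M_j(Y_j^2+|Y_j|^{Q+2}).\tag{4}$$
Set $\bar{\mathcal E}_j=0$ if $Q=1$. The definitions give
$$\sum_kr_j(\theta_{jk})=B_j+\Psi_j-\mathcal E_j-\sum_k\Delta_j(\theta_{jk}).\tag{5}$$

For a prior $\nu$, let $J(\nu)=E_\nu\|E_\nu(\theta|y)-\mathbf d(y)\|^2$. By orthogonality, $b(\nu)$ is the average risk of $\mathbf d$ minus $J(\nu)$. For $\nu$ supported on $\Theta$, therefore,
$$B^*-b(\nu)=E_\nu\Big(\mu A^q-\sum_j\Psi_j\Big)+\sum_jE_\nu\mathcal E_j+\sum_{j,k}E_\nu\Delta_j(\theta_{jk})+J(\nu),\tag{6}$$
and every term is nonnegative.

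3°. *Concentration near the boundary.* By (6), each unit of unspent budget costs a unit of risk. Under $\pi$ the budget fluctuates on the scale $\sqrt n$, which is too much for us simply to condition on $\Theta$. Instead we tilt $\pi$ towards a thin shell. This idea, and part (b) below, are familiar from conditional limit theory (Diaconis and Freedman, 1988). Part (c) measures the effect on the Bayes risk.

Take a finite block of co-ordinates. Let $V,W,D$ be the sums of their $V_1,W_1,D_1$, and set
$$T=\sum_i(\tilde c_i-E\tilde c_i),\qquad\eta=(L^2/V)^{1/8},\qquad\omega=\eta\sqrt V.$$

**Lemma 2** *Suppose $W\le K_0V$ and $\eta\le\eta_0(K_0)$. Let $\nu$ have density proportional to $\operatorname{sech}(T/\omega)$ with respect to $\pi$ on the block.*

*(a) $d\nu/d\pi\lesssim\eta^{-1}$, and $\nu(|T|>u\omega)\lesssim\eta^{-1}e^{-u}$.*

*(b) If $\sum_{i\in\mathcal I}\operatorname{Var}\tilde c_i\ge V/K_0$, the marginal of $\nu$ on the complement of $\mathcal I$ has density $\lesssim1$.*

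*(c) $J(\nu)\lesssim(D/V)(W/V+\eta)$.*

By Lemma 1(d), tilting a sparse level with many spikes costs only $o(1)$, although each spike carries risk about $\lambda^2$.

4°. *Meeting the constraint exactly.* A slight dilation of one level now moves the prior onto the boundary.

**Lemma 3** *On $N$ co-ordinates, suppose $d\nu_0/d\pi\le e^{Z}$, where $Z\ge4+\log N$. Let $\nu_1$ be the law of $\xi+u(\xi)$, where $\xi\sim\nu_0$ and $\|u\|\le\delta\le1$. Then $J(\nu_1)\le J(\nu_0)+O(\delta Z^2)$.*

## 5 Proofs and Details

### 5.1 Proof of Lemma 1

Write $\rho=\rho(\tau)$. Note that $z'=y-\xi'$ is standard normal, so $\xi-\xi'=z'-z$ has bounded moments of each order.

*(a)* Strict monotonicity of $\rho$ gives $E|\xi|^p=\tau$. Let $F_t=(1-t)F+t\delta_x$ have Bayes rule $d_t$, with risk function $r_t$. Then
$$(1-t)\rho+t\,r_t(x)\le b(F_t)\le\rho+t\Lambda(|x|^p-\tau).$$
Since $d_t\to d$ pointwise as $t\to0$, Fatou's lemma gives $\Delta(x)\ge0$. Also $E\Delta(\xi)=0$. These are the usual optimality conditions (cf. Feldman, 1991).

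It follows that $c\le r(\xi)$ a.s. Since $d-\xi=z-E(z|y)$, Jensen's inequality yields
$$Ee^{c/16}\le Ee^{(d-\xi)^2/16}\le Ee^{z^2/4}=\sqrt2 .$$

*(b)* By concavity, for $t>1$,
$$\frac{\rho(t\tau)-\rho(\tau)}{t-1}\le\Lambda\tau\le\frac{\rho(\tau)-\rho(\tau/t)}{1-1/t}.\tag{7}$$
For $\tau\ge\tau_0$ we have $1-\rho\asymp\tau^{-2/p}$. A Gaussian prior gives the upper bound. For the lower bound, let $f$ be the density of $y$. Brown's identity gives $1-\rho=\int f'^2/f\ge(\int|f'|)^2\ge4\sup f^2$, and $f$ has half its mass in an interval of length $O(\tau^{1/p})$. Now (7), with a large fixed $t$, gives $\Lambda\tau\asymp\tau^{-2/p}$. Hence also $1-a\lesssim\tau^{-2/p}$.

For the moments we adapt the weighted estimate used for eigenfunctions by Agmon (1982). Let $\chi=\xi^m$ with $m$ an integer and $2m\ge p$. Put $\bar z=E(z|y)$. Since $r(\xi)-1=E(\bar z^2-2z\bar z\mid\xi)$,
$$\begin{aligned}E\chi^2(r(\xi)-1)&=E\big[-\bar z^2E(\chi^2|y)-2\bar z\operatorname{Cov}(z,\chi^2|y)\big]\\&\le E\frac{\operatorname{Cov}(z,\chi^2|y)^2}{E(\chi^2|y)}\le E(z-z')^2(\chi-\chi')^2\lesssim\|\xi\|_{2m}^{2m-2}.\end{aligned}$$
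The second inequality is Cauchy–Schwarz applied to $\frac12E[(z-z')(\chi-\chi')(\chi+\chi')\mid y]$, and the last is Hölder's.

By (a), the left side is at least $\|\xi\|_{2m}^{2m}\{\Lambda\|\xi\|_{2m}^p-(1-a)\}$. As $\|\xi\|_{2m}\ge\tau^{1/p}$, we obtain $\Lambda\|\xi\|_{2m}^p\lesssim\tau^{-2/p}\asymp Ec$.

If $p=2$, the moment bound holds for all $\tau$ because $F$ is Gaussian. If $p>2$, then
$$\Lambda\|\xi\|_{pm}^p=\|c\|_m\le\|d-\xi\|_{2m}^2\le4\|\xi\|_{pm}^2 .$$
Letting $m\to\infty$ gives the bound on $|\xi|$. For $\tau\le1$, (1) and (7) give $\Lambda\asymp\tau^{2/p-1}$, so $|\xi|^p\lesssim\tau$.

*(c)* We have $E(\xi-|\xi|\operatorname{sgn}y)^2=4E\xi^2\Phi(-|\xi|)\le4\phi(1)<0.97$. The estimator $\operatorname{sgn}(y)E(|\xi|\mid y)$ has average risk at least $0.99$. By the triangle inequality, $E(|\xi|-|\xi'|)^2\gtrsim1$.

Here $\Lambda\asymp1$ and $E\xi^4\lesssim1$. So, with probability bounded below, $|\xi|$ and $|\xi'|$ are both bounded and differ by at least a constant. Thus $V_1=\frac12E(\tilde c-\tilde c')^2\gtrsim1$.

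*(d)* By (1) and (7), $\Lambda\tau\sim\rho$ and $\Lambda\sim\lambda^{2-p}$. Put $X=|\xi|/\lambda$, and let $\tilde P$ be the law reweighted by $|\xi|^p/\tau$.

Soft thresholding at $\lambda$ has risk at $x$ at most
$$e^{-\lambda^2/2}+\min(x^2,1+\lambda^2)\tag{8}$$
(Johnstone, 2019, Ch. 8). Integrating this against $F$ and comparing with (1) gives $\tilde E\min(X^{2-p},X^{-p})\to1$. Hence $X\to1$ in $\tilde P$-probability. By (a), there is a constant $u_0$ with $P(X>u_0)\lesssim\tau^6$, and the moments of $X$ are bounded. Consequently $\tilde EX^m\to1$ for every real $m\ge0$. This gives
$$E\xi^2\sim\rho,\qquad E\xi^4\sim E\tilde c^2\sim\lambda^2\rho,\qquad E(c-\lambda|\xi|)^2=o(\lambda^2\rho),\qquad E\xi^2\Phi(-|\xi|)=o(\rho).$$

Now $Ed^2=E\xi^2-\rho=o(\rho)$, and $E(|\xi|\mid y)\le|d|+2E(|\xi|1_{\xi y<0}\mid y)$. Therefore $E[E(c|y)^2]=o(\lambda^2\rho)$. The claims about $V_1$ and $W_1$ follow.

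To bound $D_1$, put $v=\operatorname{Var}(\xi|y)$. The Bayes risk for estimating $\xi$ from $\sqrt t\,\xi+z$ has derivative $-Ev^2$ at $t=1$ (Guo, Wu, Shamai and Verdú, 2011). The Bayes risk for estimating $\sqrt t\,\xi$ therefore has derivative $\rho-Ev^2$ there. By optimality of $F$, this risk is at most $\rho$ for $t\le1$. Hence
$$Ev^2\le\rho.\tag{9}$$

Next fix $\delta\le\frac12$ with $\delta^{2-p}\le\frac18$. If $|x|\le\delta\lambda$ and $\Delta(x)=0$, then
$$\Lambda|x|^p\le r(x)\le2x^2+2E_xd^2\le\tfrac12\Lambda|x|^p+2E_xd^2 .$$
Jensen's inequality gives $f\ge\phi\,e^{-E\xi^2/2}\ge\phi/2$. So
$$E_xd^2\le e^{x^2/2}(E_0d^4)^{1/2}\le\tau^{-1/4}(2E\xi^4)^{1/2}\to0.$$
Thus, for small $\tau$, $c\le1$ a.s. on $\{X\le\delta\}$.

If $\delta<X\vee X'\le u_0$, then $|c-c'|\lesssim\lambda|\xi-\xi'|$. Combining the cases,
$$\Gamma\lesssim\sqrt v+\lambda v+E\big(|\xi-\xi'|(c+c')1_{X\vee X'>u_0}\mid y\big).$$
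By (9) and the tail bound on $X$, we conclude that $D_1\lesssim\rho+\lambda^2\rho+\tau^3\lesssim V_1$. ∎

### 5.2 Proof of Lemma 2

Let $w(t)=\operatorname{sech}(t/\omega)$. Then $|w'|\le w/\omega$, $\int|w'|=2$ and $\int|w''|\lesssim1/\omega$.

Consider a sum of independent terms, each bounded by $L$, whose variance is $\gtrsim V$. By the Berry–Esseen theorem, its distribution function is within $O(L/\sqrt V)=O(\eta^4)$ of the matching Gaussian one. Passing to that Gaussian therefore changes the expectation of a translate of $w$ by $O(\eta^4)$, and of a translate of $w'$ by $O(\eta^4/\omega)$.

Since $\operatorname{Var}T=V+W\asymp V$, we get $Ew(T)\asymp\eta$, which proves (a). In the same way $\sup_xEw(x+\sum_{\mathcal I}\tilde c_i)\lesssim\eta$, which proves (b).

For (c), take all expectations under $\pi$. Then
$$J(\nu)=\frac1{Ew(T)}\sum_iE\,\frac{\operatorname{Cov}(\xi_i,w(T)\mid y)^2}{E(w(T)\mid y)}.$$
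Let $T_i$ be $T$ without its $i$th term, and put $\varphi_i(x)=E(w(x+T_i)\mid y)$. This function does not depend on $y_i$. Since $|\varphi_i'|\le\varphi_i/\omega$ and $\omega\ge L$, it varies by a factor of at most $e^2$ on $[-L,L]$.

The covariance above equals
$$\tfrac12E\big[(\xi_i-\xi_i')\{\varphi_i(\tilde c_i-E\tilde c_i)-\varphi_i(\tilde c_i'-E\tilde c_i)\}\mid y\big],$$
so its modulus is at most $\Gamma_i\sup_{|x|\le L}|\varphi_i'(x)|$. As $\Gamma_i$ depends only on $y_i$, independence gives
$$J(\nu)\lesssim\eta^{-1}\sum_iE\Gamma_i^2\cdot E\sup_{|x|\le L}\frac{\varphi_i'(x)^2}{\varphi_i(x)}.\tag{10}$$

Let $\bar T$ and $\Sigma^2$ be the mean and variance of $T_i$ given $y$. Then $E\bar T^2\le W$, $E\Sigma^2\ge V-L^2$ and $\operatorname{Var}\Sigma^2\le L^2V$. So $P(\Sigma^2<V/2)\lesssim\eta^8$. On that event we use $\varphi_i'^2/\varphi_i\le\omega^{-2}$.

Otherwise, let $\gamma(x)$ be the mean of $w$ under $N(x+\bar T,\Sigma^2)$. There is $\delta\asymp\eta^4$ such that $|\varphi_i-\gamma|\le\delta$ and $|\varphi_i'-\gamma'|\le\delta/\omega$. If $\gamma\le2\delta$, then $\varphi_i'^2/\varphi_i\le\varphi_i/\omega^2\le3\delta/\omega^2$. If $\gamma>2\delta$, then $\varphi_i\ge\gamma/2$. In both cases
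$$\varphi_i'^2/\varphi_i\le4\gamma'^2/\gamma+3\delta/\omega^2 .$$
Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for $|x|\le L$,
$$\frac{\gamma'(x)^2}{\gamma(x)}\lesssim\Sigma^{-5}\int w(t)(t-x-\bar T)^2dt\lesssim V^{-5/2}\omega(\omega^2+\bar T^2).$$
The last expectation in (10) is therefore $\lesssim(\eta/V)(W/V+\eta)$. ∎

### 5.3 Proof of Lemma 3

Let $P$ and $P_0$ be the laws of $(\xi,y)$ when $y=\xi+z$ and $\xi$ has law $\pi$ or $\nu_0$, respectively. Let $P_1$ be the law when $\xi\sim\nu_0$ and $y=\xi+u(\xi)+z$.

Write $E_1(\xi-\mathbf d\mid y)=\alpha(y)e(y)$ with $\alpha\ge0$ and $\|e\|=1$. Put $U=\langle\xi-\mathbf d,e\rangle$, so that $\alpha=E_1(U|y)$.

Under $P$, the variables $\xi_i-d_i=E(z_i|y)-z_i$ are independent and centered given $y$. Symmetrization and Khintchine's inequality give, with absolute constants,
$$\|U\|_{L^{2Z}(P)}\lesssim\sqrt Z\,\big\|\max_i|z_i|\big\|_{2Z}\lesssim Z.$$
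Since $\|dP_1/dP\|_{L^2(P)}\le e^{Z+1}$, Cauchy–Schwarz gives $\|U\|_{L^Z(P_1)}\lesssim Z$. Hence $X=2\alpha U-\alpha^2$ satisfies $\|X\|_{L^2(P_1)}\lesssim Z^2$.

Now $E_1X=E_1\alpha^2$. Conditioning on $y$ and completing the square gives $E_0X\le J(\nu_0)$. Also $\|dP_0/dP_1-1\|_{L^2(P_1)}^2\le e^{\delta^2}-1$. Therefore $E_1\alpha^2\le J(\nu_0)+O(\delta Z^2)$. Finally, $J(\nu_1)\le E_1(\alpha+\delta)^2$. ∎

### 5.4 The optimal allocation

Define the real number $h$ by $Q\mu=2^{-h(\beta q-1)}$. Put $n=2^h$ and $\rho_j=\rho(\tau_j)$.

Choose $\alpha<1\wedge(2/p)$ with $\alpha\beta p>1$. By (1), $\rho(\tau)\lesssim\tau^\alpha$. By (3), $2^{(j-h)(\beta q-1)}\tau_j^Q\le Q\rho_j$. Together these give
$$\rho_j\lesssim1\wedge2^{-\kappa_0(j-h)},\qquad\kappa_0=\frac{\beta q-1}{Q/\alpha-1}>1.\tag{11}$$
Thus $n^{1-\beta q}A^q=\sum M_j\le\sum2^j\rho_j\lesssim n$, and in particular $h\to\infty$.

By (3), $\rho_j\to1$ as $j-h\to-\infty$. So we can fix a level $j_0=h+O(1)$ with $\rho_{j_0}\ge0.99$ and $\tau_{j_0}\asymp1$. Since $M_{j_0}\asymp n$, we get $n\asymp A^{1/\beta}$.

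For $j\le j_0$, the quantity $2^{-j}M_j$ equals $2^{(j-h)(\beta q-1)}\tau_j^Q$, and by Lemma 1(b) it is also $\asymp\tau_j^{-2/p}$. It therefore decays geometrically in $h-j$. With (11), this shows that
$$\sum_j2^{-j}M_j\lesssim1.\tag{12}$$

In case (i), put $\kappa=(\beta q-1)/(Q-1)$, so that $\zeta=2^{\kappa-1}$. The definition of $\Lambda_j$ can be rewritten as
$$\tau_j=\Lambda_j^{1/(Q-1)}2^{-\kappa(j-h)},\qquad M_j=\ell k_j\,(\Lambda_j/\ell^{1-p/2})^{Q/(Q-1)}.$$
The first formula shows that $\tau_j$ is bounded below when $j-h$ is bounded above. Let $\lambda_j^2=2\log\tau_j^{-1}$. By Lemma 1(d), as $j-h\to\infty$,
$$\lambda_j^2\sim2\kappa(j-h)\log2,\qquad2^j\rho_j\sim M_j,\qquad M_{j+1}/M_j\to1/\zeta.\tag{13}$$

If $k_j$ stays in a compact subset of $(0,\infty)$, then $(\kappa-1)j=\kappa h+O(\log h)$. Hence, uniformly over such levels,
$$\lambda_j^2\sim2\log2^j\sim\ell,\qquad M_j\sim\ell k_j,\qquad B_j\sim(1-1/Q)\ell k_j.\tag{14}$$
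Lastly, the definition of $k_j$ gives the exact relation
$$\Psi_j=\ell k_j^{1-Q}u^Q/Q\qquad\text{when }\|\theta_j\|_p^p=u\ell^{p/2}.\tag{15}$$

### 5.5 Lower bound for $R^*$

We construct a prior on $\Theta$. The levels up to some $j_2=O(h)$ are divided into blocks as follows.

* In cases (ii) and (iii), use (11) to choose $j_2$ with $\sum_{j>j_2}2^j\rho_j=o(1)$. All levels $j\le j_2$ form one *main block*. Put $\mathcal W=\emptyset$.

* In case (i), fix a large $K$. Let $j_2$ be the last level with $k_j>K$, and let $\mathcal W=\{j:1/K\le k_j\le K\}$. The main block consists of the levels $j\le h+C_0$, where $C_0$ is a large constant independent of $K$. Each remaining level $j\le j_2$ forms its own *sparse block*.

Levels beyond $j_2$ and outside $\mathcal W$ are set to zero. Their $B_j$ sum to $o(1)$ in cases (ii) and (iii). By (13) and (14), they sum to $O(\ell/K)$ in case (i).

*The levels in $\mathcal W$.* Let $u_j$ attain the maximum in the definition of $g(k_j)$. It is bounded for fixed $K$. Split level $j$ into $\lfloor u_j\rfloor+1$ nearly equal groups, and put one spike at a uniformly random position in each, independently. The heights are $(1-\delta)\sqrt\ell$, except that the last is multiplied by $(u_j-\lfloor u_j\rfloor)^{1/p}$.

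Within a group, the number of observations exceeding the one at the spike tends to infinity in probability, by (14). The posterior probability of the true position therefore tends to zero. Letting $\delta\to0$ slowly, the level has Bayes risk at least $\ell H(u_j)-o(\ell)$.

By (15), it uses budget at most $\psi_j=\ell k_j^{1-Q}u_j^Q/Q$. By (14), its Bayes risk is thus at least
$$B_j+\psi_j-\ell g(k_j)-o(\ell).\tag{16}$$
The budget left for the blocks is
$$\Psi^\circ=\mu A^q-\sum_{\mathcal W}\psi_j=\sum_{j\le j_2}M_j/Q+O_K(h).$$

*Tilting the blocks.* Take $L=C_1h$, where $C_1$ is large and independent of $K$. Let $\nu_0$ make the blocks independent, each tilted as in Lemma 2.

In the main block, Lemma 1(c) at level $j_0$ gives $V\gtrsim n$. For any fixed $\gamma<1$, Lemma 1(a) and Hölder's inequality give $Ec^2+E(\xi-\xi')^2c^2\lesssim\rho_j^\gamma$ at level $j$. Choosing $\gamma\kappa_0>1$ in (11), we find $V+W+D\lesssim n$. So Lemma 2 applies, and this block contributes $O(1)$ to $J(\nu_0)$.

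If $Q>1$, Lemma 1(b) applies at every level of the main block. It gives $\|Y_j\|_m\lesssim2^{-j/2}$ under $\pi$, and so
$$\|\bar{\mathcal E}_j\|_{L^m(\pi)}\lesssim2^{-j}M_j.\tag{17}$$
By Lemma 2(b), each level $j\ne j_0$ of the main block has bounded marginal density under $\nu_0$, and so does each half of level $j_0$. We treat the two halves separately, $Y_{j_0}$ being the average of the corresponding quantities for the halves. Then (12) shows that the main block contributes $O(1)$ to $\sum E_{\nu_0}\bar{\mathcal E}_j$.

For a sparse block $j$, Lemma 1(d) gives $V\asymp M_j\lambda_j^2$ and $D\lesssim V$, and $W/V\to0$ as $j-h\to\infty$. By (13) and (14), we have $V\lesssim n$, $\lambda_j^2\lesssim\ell\lesssim M_j$ and
$$\eta_j\lesssim K^{-1/8}\zeta^{-(j_2-j)/16}.$$
So Lemma 2 applies when $K$ is large, and the $O(h)$ sparse blocks contribute $o(h)$ to $J(\nu_0)$.

When no $c_i$ in a sparse block exceeds $L$, we have $|S_j-M_j|\le|T|+1$. Lemma 2(a) gives $\|T\|_{L^m(\nu_0)}\lesssim\sqrt V\eta_j\log\eta_j^{-1}$. The expectation of $\bar{\mathcal E}_j$ over this event is therefore $\lesssim\lambda_j^2\eta_j$. These terms sum to $O(\ell K^{-1/8})$.

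*Dilation.* Draw $\xi\sim\nu_0$, and let $\mathcal G$ be the event that:

* no $c_i$ exceeds $L$, and $|T|\le h^2\omega$ in every block;
* $\bar{\mathcal E}_j\le n^{1/4}$ at every level of the main block;
* $S_{j_0}\ge M_{j_0}/2$ and $\sum_k(1+|\xi_{j_0k}|)^{p+2}\le n^{1.02}$.

There are $n^{O(1)}$ co-ordinates, and each block has density $\lesssim n^{1/8}$. Apply Lemmas 1(a), 1(b) and 2(a), the bound (17), and Markov's inequality with high moments. They show that $\nu_0(\mathcal G^c)$ is eventually smaller than any prescribed power of $1/n$, provided $C_1$ is large enough.

On $\mathcal G$, the sparse blocks have $\bar{\mathcal E}_j\le h^{O(1)}$. Every block has $\omega=L^{1/4}V^{3/8}\lesssim h\,n^{3/8}$. Hence, on $\mathcal G$,
$$\Big|\sum_{j\le j_2}\Psi_j(\xi)-\Psi^\circ\Big|\le n^{0.4},\qquad\Psi_{j_0}(\xi)\gtrsim n.$$
On $\mathcal G$, obtain $\theta$ from $\xi$ by multiplying level $j_0$ by the factor $t=1+O(n^{-0.6})$ that makes $\sum_{j\le j_2}\Psi_j(\theta)=\Psi^\circ$. Off $\mathcal G$, put $\theta=\xi$. Let $\nu_1$ be the law of $\theta$. We check the effect of the dilation on $J$, $\bar{\mathcal E}_{j_0}$ and $\Delta_{j_0}$.

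First, $\|\theta-\xi\|\lesssim n^{-0.09}$. Lemma 3 with $Z\asymp h^2$ gives $J(\nu_1)\le J(\nu_0)+o(1)$.

Second, $Y_{j_0}$ changes by $O(n^{-0.6})(1+|Y_{j_0}|)$, so $\bar{\mathcal E}_{j_0}(\theta)\lesssim\bar{\mathcal E}_{j_0}(\xi)+o(1)$.

Third, $d_{j_0}$ is monotone, so $(d_{j_0}(x)-x)^2\le2r_{j_0}(x)\lesssim1+|x|^p$. Differentiating under the integral gives $|r_{j_0}''(x)|\lesssim1+|x|^p$. If $\Delta_{j_0}(x)=0$, then $t\mapsto\Delta_{j_0}(tx)$ has a minimum at $t=1$. So $\Delta_{j_0}(tx)\lesssim(t-1)^2(1+|x|)^{p+2}$, and on $\mathcal G$ these terms sum to $o(1)$.

Use (5) on $\mathcal G$, and the nonnegativity of risk off $\mathcal G$. We obtain
$$b(\nu_1)\ge\Psi^\circ+\sum_{j\le j_2}B_j-\begin{cases}O(\ell K^{-1/8})+o(\ell)&\text{in case (i)},\\O(1)&\text{otherwise}.\end{cases}\tag{18}$$

*Conclusion.* Let $\nu_2$ be the law of $\theta$ given $\mathcal G$. Its Bayes rule has norm $O(A)$. As in Johnstone (1994, Section 7.1),
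$$b(\nu_1)\le b(\nu_2)+E_{\nu_0}(O(A)+\|\xi\|)^21_{\mathcal G^c}.$$
Since $\Lambda_j\ge n^{-O(1)}$, Lemma 1(a) gives $E_{\nu_0}\|\xi\|^4\le n^{O(1)}$, with an exponent that does not depend on $C_1$. The last term is therefore $o(1)$.

The product of $\nu_2$ with the priors on $\mathcal W$ is supported on $\Theta$. Adding (16) and (18) gives $B^*-R^*=O(1)$ in cases (ii) and (iii). In case (i) it gives
$$B^*-R^*\le\ell\{G(x_A)+O(K^{-1/8})+o(1)\},$$
and $K$ is arbitrary.

### 5.6 Upper bounds for $R^*$: completion of Theorem 1

*Case (i).* Use $d_j$ for $j\notin\mathcal W$, and soft thresholding at $(2\log2^j)^{1/2}$ for $j\in\mathcal W$. By (5), the risk at a level outside $\mathcal W$ is at most $B_j+\Psi_j$.

By convexity, $\sum\min(x_k^2,1)\le H(u)$ whenever $\sum|x_k|^p=u$. So by (8) and (14), a level in $\mathcal W$ with $\|\theta_j\|_p^p=u\ell^{p/2}$ has risk at most $1+(1+o(1))\ell H(u)$. Subtract (15) and maximize over $u$. The maximizers stay bounded, since $Q>1$. The risk at this level is therefore at most $B_j+\Psi_j-\ell g(k_j)+o(\ell)$, uniformly in $\theta_j$.

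Summing over levels, and using $\sum\Psi_j\le\mu A^q$,
$$R^*\le B^*-\ell\{G(x_A)-O(1/K)-o(1)\}.$$
This proves (i). Letting $K\to\infty$ slowly gives Remark 2.

*Case (ii).* Suppose $B^*-R^*\to0$ along a sequence. Since $\Theta$ is compact in $\ell_2$, the minimax theorem supplies priors on $\Theta$ for which every term of (6) tends to zero.

Let $\nu$ be the marginal of such a prior on level $j_0$. Put $N=2^{j_0}$ and drop the level index. By (4) and Jensen's inequality,
$$E_\nu|S-M|=o(\sqrt N),\qquad E_\nu\sum_k\Delta(\theta_k)\to0,\qquad J(\nu)\to0.\tag{19}$$
Pass to a subsequence along which $F$ and $\Lambda$ converge.

By Lemma 1(b), $F$ is either Gaussian with bounded variance or supported in a fixed interval. In both cases $F*N(0,1)$ satisfies a logarithmic Sobolev inequality with a bounded constant. In the second case this is the theorem that the constant can be bounded in terms of the interval alone (Bardet et al., 2018). The inequality tensorizes.

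Since a posterior mean equals $y$ plus the score of the marginal density, $J(\nu)$ is the relative Fisher information between the laws of $y$ under $\nu$ and under $F^N$. Their relative entropy, and hence their total variation distance, tends to zero. In particular, by characteristic functions, the average marginal $\bar\nu$ of $\nu$ has the same weak limit as $F$.

Let $U(y)=2d'(y)-1+(d(y)-y)^2$ be Stein's unbiased estimate of $r$. Put $\upsilon(x)=\operatorname{Var}_xU$, which is $\lesssim1+x^2$ and converges locally uniformly along the subsequence. Then
$$\int\upsilon\,d\bar\nu-\int\upsilon\,dF\to0.$$
For $p>2$, this holds because (19) bounds the $p$th moment of $\bar\nu$. For $p=2$, it follows from (19) because $\upsilon$ is affine in $x^2$.

Consider $N^{-1/2}\sum_k(U(y_k)-\rho)$. Under $F^N$, and hence under $\nu$, it converges in law to a centered Gaussian with variance $\lim(\int\upsilon\,dF+\operatorname{Var}c)$. Under $\nu$, its conditional mean given $\theta$ is $N^{-1/2}(S-M-\sum\Delta(\theta_k))$, which tends to zero in probability by (19). The remainder has second moment $\int\upsilon\,d\bar\nu$. Fatou's lemma now forces $\operatorname{Var}c\to0$, contradicting Lemma 1(c). ∎

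### 5.7 The case $q=\infty$

Let $p<2$. Now $\Theta$ is the product of the balls $\|\theta_j\|_p\le A2^{-sj}$, and $B^*=\sum2^j\rho(A^p2^{-j\beta p})$. Put $\ell=(2/s)\log A$ and $k_j=(A2^{-sj})^p\ell^{-p/2}$.

A level with $1/K\le k_j\le K$ contributes $\ell k_j+o(\ell)$ to $B^*$, by (1). It contributes at most $\ell H(k_j)+o(\ell)$ to $R^*$, by soft thresholding as in Section 5.6. Every other level contributes at least as much to $B^*$ as to $R^*$. Hence
$$(B^*-R^*)/\ell\ge\sum_{1/K\le k_j\le K}(k_j-H(k_j))-o(1).$$
As $A\to\infty$, $\log k_0$ passes repeatedly through every residue modulo $sp\log2$. The average of the sum over these residues is
$$(sp\log2)^{-1}\int_{1/K}^K(k-H(k))\,\frac{dk}{k},$$
which tends to infinity with $K$. This proves the assertion in Remark 4.

## References

[1] Agmon, S. (1982) *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press.

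[2] Allard, T. (2025) Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

[3] Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018) Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* **24**, 333–353.

[4] Belitser, E. and Levit, B. (1995) On minimax filtering over ellipsoids. *Math. Methods Statist.* **4**, 259–273.

[5] Diaconis, P. and Freedman, D. (1988) Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.* **1**, 381–410.

[6] Donoho, D. L. and Johnstone, I. M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

[7] Donoho, D. L. and Johnstone, I. M. (1998) Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

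[8] Feldman, I. (1991) Constrained minimax estimation of the mean of the normal distribution with known variance. *Ann. Statist.* **19**, 2259–2265.

[9] Graham, R. L., Knuth, D. E. and Patashnik, O. (1994) *Concrete Mathematics*, 2nd ed. Addison-Wesley.

[10] Greenshtein, E. and Ritov, Y. (2009) Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.* **57**, 266–275.

[11] Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011) Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57**, 2371–2385.

[12] Guo, Y., Weng, H. and Maleki, A. (2022) Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

[13] Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

[14] Johnstone, I. M. (1994) Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V*, Springer, 303–326.

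[15] Johnstone, I. M. (2019) *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

[16] Pinsker, M. S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16**, 120–133.

[17] Zhang, C.-H. (2012) Minimax $\ell_q$ risk in $\ell_p$ balls. *IMS Collections* **8**, 78–89.
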